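# Which root of the CGEM-EV equation? Signal-to-noise thresholds for fitting Matérn models with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Matérn process with known regularity index $\nu>0$ is observed at $n$ equispaced times, with a white noise of known variance. Girard's CGEM-EV method estimates the signal-to-noise ratio $b$ from the empirical variance, and the inverse range by a root of a scalar equation. Its efficiency theory concerns a consistent root, and the smallest root has been suggested for practice. We show that the smallest positive root is inconsistent for every value of the parameters. On a fine grid, the largest root is consistent if and only if $b>1$, whatever $\nu$. We also study when the large-$n$ equation is free of spurious zeros for all grid steps. For $\nu\le1/2$ and for $\nu\ge1$, this holds if and only if $b\ge\max(1,2\nu)$. For $1/2<\nu<1$, it fails when $b<2\nu$ and holds when $b\ge2$. Girard's conjecture that local well-posedness needs no restriction on the grid step is false for every $b<1$, and true without noise. The main tool is the total positivity of the aliased Matérn spectral densities.

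## 1 Introduction

Let $Z$ be a centered stationary Gaussian process on $\mathbb R$ with autocorrelation $K(\theta|t|)$, where
$$K(x)=2^{1-\nu}\Gamma(\nu)^{-1}x^\nu\mathcal K_\nu(x),$$
$\mathcal K_\nu$ is the modified Bessel function, $\nu>0$ is known, and $\theta$ is the inverse range. The process is sampled with step $\delta$ and perturbed by an independent Gaussian white noise of known variance, which we scale to $1$. Only the product $\alpha=\delta\theta$ matters, so the data follow
$$\mathbf y\sim N(0,\;bR_{\alpha_0}+I_n),\qquad [R_\alpha]_{j,k}=K(\alpha|j-k|),\qquad \alpha_0=\delta\theta_0. \tag{1.1}$$
Throughout, $b>0$ denotes the true signal-to-noise ratio (SNR).

The CGEM-EV method of Girard (2017, 2019) first computes $\hat b=n^{-1}\mathbf y^T\mathbf y-1$. It then looks for a range at which the conditional mean of the Gibbs energy of the signal equals $\hat b$. With
$$a(z)=\frac z{1+z},\qquad \omega(z)=\frac z{(1+z)^2},$$
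the difference between these two quantities is $\hat bS_n(\alpha)/n$, and the equation to be solved is
$$S_n(\alpha):=\mathbf y^T\omega(\hat bR_\alpha)\,\mathbf y-\operatorname{tr}a(\hat bR_\alpha)=0. \tag{1.2}$$

Girard (2019) proves that, for small $\delta$, some sequence of roots of (1.2) is consistent. Such a sequence is nearly efficient for $\theta_0$ when $\nu$ is moderate, and fully efficient for $b\theta_0^{2\nu}$ as $\delta\downarrow0$. These results do not say which root it is. The Introduction of that paper chooses the smallest one in practice. Its Remark 3.2 conjectures that the limiting slope of the equation at the true value is nonzero for every $\delta$. Without noise, this was known under an explicit bound on $\delta$ (Girard, 2016).

We ask where the roots of (1.2) lie on the whole half-line, and which one should be retained. Although the limiting efficiencies do not depend on the SNR, the answer does.

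- The smallest root is never consistent. On a fine grid it tends to $0$ in probability (Theorem 4.1).
- On a fine grid, the largest root is consistent exactly when the signal variance exceeds the noise variance. When $b<1$, a consistent root lies between two spurious ones (Theorem 4.2).
- The large-$n$ equation identifies the range for all grid steps as soon as $b\ge\bar b(\nu)$, where
$$\bar b(\nu):=\begin{cases}1,&\nu\le1/2,\\ \max(2,2\nu),&\nu>1/2.\end{cases}\tag{1.3}$$
This bound is sharp for every $\nu\notin(1/2,1)$ (Theorem 3.1).

General devices for choosing among the roots of an estimating equation are reviewed by Small, Wang and Yang (2000). For Matérn models, Kaufman and Shaby (2013) exploit a monotonicity in the range of the noise-free variance estimate, and Tang, Zhang and Banerjee (2021) study the likelihood with a nugget at a fixed range. We know of no global result for (1.2). Our tools are classical: variation diminishing (Karlin, 1968) and crossing arguments for generalized convex functions (Karlin and Novikoff, 1963). The small roots arise in the "flat limit" of kernel matrices, studied for other purposes by Barthelmé et al. (2022).

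Section 2 collects four lemmas. Section 3 treats the large-$n$ equation and Section 4 the roots of (1.2) itself. The longer proofs are in the Appendix.

## 2 Further notations and some properties of the aliased spectral densities

Write $\langle f\rangle=\pi^{-1}\int_0^\pi f(\lambda)\,d\lambda$. The spectral density of the sampled signal, normalized so that $\langle G_\alpha\rangle=1$, is
$$G_\alpha(\lambda)=\sum_{k\in\mathbb Z}K(\alpha|k|)e^{ik\lambda}=\frac{2\sqrt\pi\,\Gamma(\nu+\frac12)}{\Gamma(\nu)}\sum_{k\in\mathbb Z}\frac{\alpha^{2\nu}}{\{\alpha^2+(\lambda+2\pi k)^2\}^{\nu+1/2}}. \tag{2.1}$$
It is smooth and positive, and $G_\alpha'<0$ on $(0,\pi)$ (see (A.2)). Put $M_\alpha=G_\alpha(0)$, $m_\alpha=G_\alpha(\pi)$, $G_\infty\equiv1$ and $M_\infty=1$. Note that $M_\alpha$ decreases from $\infty$ to $1$. Since $K(x)\sim\text{const}\cdot x^{\nu-1/2}e^{-x}$ at infinity, we have, uniformly in $\lambda$,
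$$G_\alpha(\lambda)=1+2K(\alpha)\cos\lambda+o(K(\alpha))\qquad\text{as }\alpha\to\infty. \tag{2.2}$$

For a candidate value $\alpha$ and a true value $\beta\in(0,\infty]$, define
$$\Psi_\alpha(\beta)=\langle\omega(bG_\alpha)\,G_\beta\rangle,\qquad \Phi(\alpha,\beta)=\Psi_\alpha(\beta)-\Psi_\alpha(\alpha),\qquad D(\alpha)=\Psi_\alpha'(\alpha).$$
The slope of $\Phi(\cdot,\alpha_0)$ at $\alpha_0$ is $-D(\alpha_0)$. In the notation of Girard (2019), $\int a_0^2h_0=2\pi b\delta D(\alpha_0)$, so the conjecture states that $D$ never vanishes.

We use two results from that paper.

**(G1)** (Theorem 3.1 there, with the consistency of $\hat b$.) As $n\to\infty$, $n^{-1}S_n$ and its derivative converge in probability to $b\,\Phi(\cdot,\alpha_0)$ and its derivative, uniformly on compact subsets of $(0,\infty)$. Moreover, $\sqrt n(\hat b-b)$ has a nondegenerate centered normal limit.

**(G2)** (Lemma 2.2 and Corollary 2.3 there.) As $\alpha\downarrow0$, $\langle a(bG_\alpha)\rangle$ is of exact order $\alpha^{2\nu/(2\nu+1)}$, and
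$$\langle a(bG_\alpha)^2\rangle/\langle a(bG_\alpha)\rangle\to2\nu/(2\nu+1).$$
Furthermore, $D(\alpha)>0$ for all small $\alpha$.

The key step is to fix the candidate value and let the true value vary.

**Lemma 2.1.** *Let $W\in C^1[0,\pi]$ satisfy $W'>0$ on $(0,\lambda_*)$ and $W'<0$ on $(\lambda_*,\pi)$, for some $\lambda_*\in[0,\pi]$. Then there is $\beta_*\in[0,\infty]$ such that the derivative of $\beta\mapsto\langle WG_\beta\rangle$ is positive on $(0,\beta_*)$ and negative on $(\beta_*,\infty)$. If $\lambda_*=\pi$ then $\beta_*=\infty$, and if $\lambda_*=0$ then $\beta_*=0$.*

The lemma applies to $W=\omega(bG_\alpha)$, because $\omega'(z)=(1-z)/(1+z)^3$. In particular,
$$\Psi_\alpha(\beta)>\min\{\Psi_\alpha(\beta_1),\Psi_\alpha(\beta_2)\}\qquad\text{for }0<\beta_1<\beta<\beta_2\le\infty. \tag{2.3}$$

The next lemma describes extreme candidate values.

**Lemma 2.2.** *1) For $\beta\in(0,\infty]$, as $\alpha\downarrow0$,*
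$$\frac{b\,\Phi(\alpha,\beta)}{\langle a(bG_\alpha)\rangle}\to\frac{bM_\beta-2\nu}{2\nu+1}.$$
*2) For $\beta\in(0,\infty)$, as $\alpha\to\infty$, $\Phi(\alpha,\beta)/K(\alpha)\to2b\,\omega'(b)K(\beta)$. This limit has the sign of $1-b$.*

The last two lemmas describe extreme true values. As $\beta\downarrow0$, $G_\beta$ is an approximate identity, so $\Psi_\alpha(0+)=\omega(bM_\alpha)$.

**Lemma 2.3.** *If $b\ge1$, then $\Psi_\alpha(0+)<\Psi_\alpha(\alpha)$ for all $\alpha>0$.*

**Lemma 2.4.** *If $b\ge\bar b(\nu)$, then $\Psi_\alpha(\infty)\ge\Psi_\alpha(\alpha)$ for all $\alpha>0$.*

## 3 Zeros of the large-$n$ equation

We begin with the regime of Girard's efficiency results, in which $\alpha_0$ is small.

**Theorem 3.0.** *For every $\nu$ and $b$, there are $0<\alpha_*<\alpha_1$ such that the following holds whenever $\alpha_0\le\alpha_*$.*

*1) $D(\alpha_0)>0$, $bM_{\alpha_0}>2\nu$, and $\Phi(\alpha,\alpha_0)$ has the sign of $\alpha_0-\alpha$ for $0<\alpha\le\alpha_1$.*

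*2) If $b>1$, then $\Phi(\alpha,\alpha_0)$ has the sign of $\alpha_0-\alpha$ for all $\alpha>0$.*

*3) If $b<1$, then $\Phi(\cdot,\alpha_0)$ changes sign in $(\alpha_1,\infty)$.*

**Proof.** 1) By (G2), choose $\alpha_1$ with $D>0$ on $(0,\alpha_1]$. For such an $\alpha$, Lemma 2.1 shows that $\Psi_\alpha$ increases strictly on $(0,\alpha]$. Hence $\Phi(\alpha,\alpha_0)<0$ for $\alpha_0<\alpha\le\alpha_1$.

Next choose $\beta_1$ with $bM_{\beta_1}>2\nu$. By Lemma 2.2, there is $\alpha_*<\min(\alpha_1,\beta_1)$ such that $\Psi_\alpha(\beta_1)>\Psi_\alpha(\alpha)$ for all $\alpha\le\alpha_*$. If $\alpha<\alpha_0\le\alpha_*$, then (2.3) gives $\Psi_\alpha(\alpha_0)>\Psi_\alpha(\alpha)$.

2) Choose $\alpha_2>\alpha_1$ such that $bm_\alpha>1$ for $\alpha\ge\alpha_2$. For these $\alpha$, Lemma 2.1 applies with $\lambda_*=\pi$, so $\Phi(\alpha,\alpha_0)<0$. On $[\alpha_1,\alpha_2]$, $\Phi(\alpha,\alpha_0)$ converges uniformly, as $\alpha_0\downarrow0$, to the continuous function $\Psi_\alpha(0+)-\Psi_\alpha(\alpha)$. This function is negative by Lemma 2.3, so it suffices to decrease $\alpha_*$.

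3) We have $\Phi(\alpha_1,\alpha_0)<0$, while $\Phi(\alpha,\alpha_0)>0$ for large $\alpha$ by Lemma 2.2. ∎

We now remove the restriction on the grid step.

**Theorem 3.1.** *1) If $b\ge\bar b(\nu)$, then, for all $\alpha_0>0$, $D(\alpha_0)>0$ and $\Phi(\alpha,\alpha_0)$ has the sign of $\alpha_0-\alpha$ for all $\alpha>0$.*

*2) If $b<\max(1,2\nu)$, there are $\alpha\ne\alpha_0$ with $\Phi(\alpha,\alpha_0)=0$.*

*3) If $b<1$, then $D(\alpha_0)=0$ for some $\alpha_0>0$.*

*4) Without noise, the limiting estimating function $\alpha\mapsto\langle G_{\alpha_0}/G_\alpha\rangle-1$ has the sign of $\alpha_0-\alpha$, and a negative derivative at $\alpha_0$, for all $\nu$ and $\alpha_0$.*

**Proof.** 1) Fix $\alpha$. If $D(\alpha)\le0$, Lemma 2.1 would make $\Psi_\alpha$ strictly decreasing on $[\alpha,\infty)$, contradicting Lemma 2.4. So $D(\alpha)>0$, and $\Psi_\alpha(\beta)<\Psi_\alpha(\alpha)$ for $\beta<\alpha$. For $\alpha<\beta<\infty$, (2.3) and Lemma 2.4 give $\Psi_\alpha(\beta)>\Psi_\alpha(\alpha)$.

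2) The case $b<1$ is covered by Theorem 3.0. If $b<2\nu$, take $\alpha$ so small that $D(\alpha)>0$ and $\Phi(\alpha,\infty)<0$ (Lemma 2.2). Then $\Phi(\alpha,\cdot)$ is positive just to the right of $\alpha$ and negative at infinity. It therefore vanishes at some $\alpha_0>\alpha$.

3) The function $D$ is continuous and is positive near $0$. For large $\alpha$ we have $bM_\alpha<1$, so Lemma 2.1 applies with $\lambda_*=0$ and gives $D(\alpha)<0$.

4) Apply Lemma 2.1 to $W=1/G_\alpha$, for which $\lambda_*=\pi$. The function $\beta\mapsto\langle G_\beta/G_\alpha\rangle$ has a positive derivative and equals $1$ at $\beta=\alpha$. Both claims follow. ∎

Parts 1 and 2 give the exact threshold $\max(1,2\nu)$ for all $\nu\notin(1/2,1)$, which includes the usual choices $\nu=1/2,1,3/2,5/2$. Part 3 disproves the conjecture of Girard (2019) for every $\nu$, and Part 4 proves its no-noise version. For $\nu\le1/2$, the conjecture holds if and only if $b\ge1$.

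**Remark 3.2.** For $\nu>1/2$, the conjecture also fails at $b=1$. In that case $D(\alpha)$ is the derivative of $\langle\Omega(G_\alpha)\rangle$, where $\Omega'=\omega$ and $\Omega(1)=0$. We have
$$\Omega(1+u)=u/4-u^3/48+u^4/64+O(u^5),$$
and $K(2\alpha)=o(K(\alpha)^2)$ as $\alpha\to\infty$. Hence $\langle\Omega(G_\alpha)\rangle\sim\frac3{32}K(\alpha)^4$. This quantity is positive and tends to $0$, so $D$ takes negative values. By continuity, the same is true for $b$ slightly larger than $1$.

## 4 Consistency of the smallest and of the largest root

Let $\hat\theta_{\min}$ and $\hat\theta_{\max}$ be the infimum and the supremum of the $\theta>0$ such that $S_n(\delta\theta)=0$. They may be defined arbitrarily when $\hat b\le0$ or when there is no root. In this section $\delta$ is fixed and $n\to\infty$.

**Theorem 4.1.** *1) For all $\nu,b,\theta_0,\delta$, there is a deterministic sequence $\theta_n=o(1/n)$ such that*
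$$\liminf_n P(\hat\theta_{\min}<\theta_n)>0.$$
*In particular, $\hat\theta_{\min}$ is not consistent.*

*2) If $bM_{\alpha_0}>2\nu$, then $\hat\theta_{\min}\to0$ in probability. This condition holds when $\delta\theta_0\le\alpha_*$, and it holds for every $\delta$ when $b\ge2\nu$.*

The roots in Part 1 correspond to ranges much longer than the observation window. They escape any analysis restricted to a compact set of ranges, even when the large-$n$ equation has a single zero.

**Theorem 4.2.** *1) Assume that $b>1$, and that either $\delta\theta_0\le\alpha_*$ or $b\ge\bar b(\nu)$. Then, for every $\theta_1\in(0,\theta_0)$, with probability tending to $1$, $\hat\theta_{\max}$ is the only root in $[\theta_1,\infty)$. Moreover, $\hat\theta_{\max}\to\theta_0$ in probability.*

*2) Assume that $b\le1$ and $\delta\theta_0\le\alpha_*$. Then $\hat\theta_{\max}$ is not consistent. Precisely, $\liminf_nP(\delta\hat\theta_{\max}>\alpha_1)$ equals $1$ if $b<1$, and is at least $1/2$ if $b=1$.*

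Under Part 1, the asymptotic normality and efficiency statements of Girard (2019, Theorems 4.1 and 4.2), which concern any consistent root, apply to the explicit estimator $\hat\theta_{\max}$.

**Remark 4.3.** Let $b<1$ and $\delta\theta_0\le\alpha_*$. With probability tending to $1$, (1.2) then has at least three roots. One tends to $0$, one tends to $\alpha_0$ (by (G1) and Theorem 3.0), and one exceeds $\alpha_1$. Neither extreme root can be used.

## 5 Discussion

The practical conclusion is to search for the root from above, starting from short ranges. On a fine grid this is valid when $b>1$, a condition that can be checked through $\hat b$. It is valid on every grid if also $b\ge\bar b(\nu)$. A fixed lower bound on $\theta$ eventually removes the roots of Theorem 4.1, but it must be known to lie below $\theta_0$. When $b\le1$, an upper bound on $\theta$ is needed.

Two thresholds remain undetermined. For $1/2<\nu<1$, we expect Part 1 of Theorem 3.1 to hold from $b=2\nu$ onwards, but we have proved it only from $b=2$. The missing point is Lemma 2.4 at $b=2\nu$. For $\nu>1/2$, we also do not know the least SNR above which $D$ never vanishes. It lies in $(1,\bar b(\nu)]$.

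## APPENDIX

We first write $G_\beta$ as a mixture of heat kernels. By the standard integral formula for $\mathcal K_\nu$,
$$K(\beta|k|)=\int_0^\infty e^{-tk^2}\pi_\beta(t)\,dt,$$
where $\pi_\beta$ is the probability density proportional to $t^{-\nu-1}e^{-\beta^2/(4t)}$. Jacobi's triple product gives
$$p_t(\lambda):=\sum_{k\in\mathbb Z}e^{-tk^2+ik\lambda}=\prod_{j\ge1}(1-e^{-2jt})\Big\{(1-e^{-(2j-1)t})^2+4e^{-(2j-1)t}\cos^2\tfrac\lambda2\Big\}. \tag{A.1}$$
Hence $q_t:=-p_t'=2\sum_{k\ge1}ke^{-tk^2}\sin k\lambda$ is positive on $(0,\pi)$, and
$$G_\beta=\int p_t\,\pi_\beta(t)\,dt,\qquad G_\beta'=-\int q_t\,\pi_\beta(t)\,dt<0. \tag{A.2}$$

**Proof of Lemma 2.1.** Put
$$V_\beta(\lambda)=\int2t\,q_t(\lambda)\,\pi_\beta(t)\,dt=-2\sum_{k\ge1}\beta K'(\beta k)\sin k\lambda.$$
This function is positive on $(0,\pi)$, vanishes at both ends, and satisfies $\beta\,\partial_\beta G_\beta=-V_\beta'$. Integration by parts gives
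$$\beta\,\partial_\beta\langle WG_\beta\rangle=\langle W'V_\beta\rangle. \tag{A.3}$$
This settles the cases $\lambda_*\in\{0,\pi\}$.

We claim that $V_{\beta'}/V_\beta$ is strictly increasing on $(0,\pi)$ when $\beta<\beta'$. Let $H_t(\lambda,\mu)$ be the Dirichlet heat kernel of $(0,\pi)$. Its $2\times2$ determinants at ordered points are nonnegative (Karlin and McGregor, 1959). Thus $H_t(\lambda,\mu)/H_t(\lambda,x)$ is nondecreasing in $\lambda$ for $x<\mu$. Since $q_t(\lambda)=\pi\lim_{x\downarrow0}H_t(\lambda,x)/x$, the ratio $H_t(\lambda,\mu)/q_t(\lambda)$ is nondecreasing in $\lambda$. So is
$$\frac{q_{t+h}(\lambda)}{q_t(\lambda)}=\int_0^\pi\frac{H_t(\lambda,\mu)}{q_t(\lambda)}\,q_h(\mu)\,d\mu,\qquad h>0.$$
Being analytic and nonconstant, this last ratio is strictly increasing. Also, $\pi_{\beta'}/\pi_\beta$ is strictly increasing in $t$. For $\lambda<\lambda'$, the difference $V_\beta(\lambda)V_{\beta'}(\lambda')-V_\beta(\lambda')V_{\beta'}(\lambda)$ equals
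$$\iint_{t<t'}4tt'\,[\pi_\beta(t)\pi_{\beta'}(t')-\pi_\beta(t')\pi_{\beta'}(t)]\,[q_t(\lambda)q_{t'}(\lambda')-q_t(\lambda')q_{t'}(\lambda)]\,dt\,dt'.$$
Both brackets are positive, which proves the claim.

Now let $0<\lambda_*<\pi$, $\beta<\beta'$ and $\varrho=V_{\beta'}/V_\beta$. Then
$$\langle W'V_{\beta'}\rangle=\langle W'V_\beta\,(\varrho-\varrho(\lambda_*))\rangle+\varrho(\lambda_*)\langle W'V_\beta\rangle,$$
and the first term on the right is negative. So if (A.3) is nonpositive at $\beta$, it is negative at every $\beta'>\beta$. ∎

**Proof of Lemma 2.2.** 1) With $A=a(bG_\alpha)$, we have
$$b\,\Phi(\alpha,\beta)=b\langle A(1-A)G_\beta\rangle-\langle A^2\rangle.$$
By (G2), $\langle A(1-A)\rangle/\langle A\rangle\to1/(2\nu+1)$. By (2.1), on any interval $[\eta,\pi]$ with $\eta>0$ we have $A=O(\alpha^{2\nu})=o(\langle A\rangle)$. So $G_\beta$ may be replaced by $G_\beta(0)=M_\beta$ in the limit.

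2) Insert (2.2) into $\Phi(\alpha,\beta)=\langle\{\omega(bG_\alpha)-\omega(b)\}(G_\beta-G_\alpha)\rangle$, and use $\langle G_\beta\cos\lambda\rangle=K(\beta)$. ∎

In the next two proofs we drop the index $\alpha$, and we use the identity
$$\omega(x)-\omega(y)=\frac{(y-x)(xy-1)}{(1+x)^2(1+y)^2}. \tag{A.4}$$

**Proof of Lemma 2.3.** The ratio
$$\frac{\Psi_\alpha(\alpha)}{\omega(bM)}=\Big\langle\frac{G^2}M\Big(\frac{1+bM}{1+bG}\Big)^2\Big\rangle$$
increases with $b$, so we may take $b=1$. By (A.4), $\omega(G)-\omega(M)$ has the sign of $(M-G)(MG-1)$. Therefore
$$(1+M)^2\langle G\{\omega(G)-\omega(M)\}\rangle=\langle\omega(G)(M-G)(MG-1)\rangle>\omega(M)\langle(M-G)(MG-1)\rangle.$$
The last mean equals $(M-1)^2-M\langle(G-1)^2\rangle$. It thus suffices to prove that
$$\langle(G-1)^2\rangle^{1/2}\le M^{1/2}-M^{-1/2}. \tag{A.5}$$

By (A.1) and (A.2), $G$ is a convex combination of the functions $e_j=\cos^{2j}(\lambda/2)/c_j$, $j\ge0$, where $c_j=4^{-j}\binom{2j}j$. The right side of (A.5) is concave in $M$. By the inequalities of Minkowski and Jensen, it is enough to check (A.5) for each $e_j$, with $M=1/c_j$.

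The case $j=0$ is trivial. For $j\ge1$ we have $c_{2j}/c_j\le c_2/c_1=3/4$, because passing from $j$ to $j+1$ multiplies this ratio by $(4j+1)(4j+3)/(4j+2)^2<1$. Hence
$$\langle e_j^2\rangle=c_{2j}/c_j^2\le\tfrac34M\le M-1+1/M,$$
which is (A.5). ∎

Lemma 2.4 requires the following elementary inequality.

**Lemma A.1.** *Let $b\ge2$, $\gamma=1/(b+1)$, $0<z\le1/b$ and $\chi(x)=(b-x)\{\omega(x)-\omega(z)\}$. Then*
$$I(Z):=\int_z^Z\chi'(x)\,x^{-\gamma}\,dx>0\qquad\text{for all }Z>z.$$

**Proof.** Consider first the *boundary case* $z=1/b$. Then $\omega(z)=\omega(b)$, and by (A.4), $\chi>0$ on $(z,\infty)$ except at $b$. So
$$I(Z)=\chi(Z)Z^{-\gamma}+\gamma\int_z^Z\chi(x)\,x^{-\gamma-1}dx>0.$$

In general, differentiation shows that $I(Z)=(b+1)\{f(Z)-f(z)\}$, where
$$f(x)=x^{1-\gamma}\{(1+x)^{-2}+\omega(z)/b\}.$$
Write $Z=zu^{2+2/b}$ with $u>1$, and put $\varepsilon=z/b$. The assertion becomes
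$$u^2(1+z)^2>\{1-\varepsilon(u^2-1)\}(1+Z)^2. \tag{A.6}$$
We may assume $\varepsilon(u^2-1)<1$. With $c=\{1-\varepsilon(u^2-1)\}^{-1/2}$, (A.6) reads
$$c-1/u+\varepsilon b\,(c-u^{1+2/b})>0.$$
For fixed $u$ and $\varepsilon$, the left side is concave in $b$, and $b$ ranges over $[2,\varepsilon^{-1/2}]$. The right endpoint is the boundary case. It remains to treat $b=2$, with $z\le1/2$.

Put $w=zu^2$, so that our assumption reads $w<2+z$. On expanding, twice the difference between the two sides of (A.6) equals $(u^2-1)Q$, where
$$Q=w^3-2w^2+2+z-\frac{2w(2+z-w)}{1+u}.$$
If $w\le1/2$, then $Q\ge2-\frac12-\frac54>0$.

If $w>1/2$, put $v=\sqrt{2w}\in(1,u]$. Replacing $u$ by $v$ gives a lower bound $Q_w(z)$ for $Q$, which is affine in $z$. The value $Q_w(1/2)$ is that of $Q$ at $(z,u)=(1/2,v)$, so it is positive by the boundary case. Finally,
$$Q_w(0)=2-w(2-w)\Big(w+\frac2{1+v}\Big).$$
This is positive for $w\ge2$. For $w<2$ we use $w(2-w)\le1$ and distinguish two cases.

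- If $v\le3/2$, then $v(1+v)<4$, which is equivalent to $w+2/(1+v)<2$.
- If $v>3/2$, the subtracted term is at most $\frac{32}{27}+\frac45<2$, since $w^2(2-w)\le\frac{32}{27}$.

So $Q_w>0$ on $[0,1/2]$. ∎

**Proof of Lemma 2.4.** We must show that $F:=\langle\omega(bG)(1-G)\rangle\ge0$. In
$$\frac{(1+b)^2}b\,F=\Big\langle G(1-G)\Big(\frac{1+b}{1+bG}\Big)^2\Big\rangle$$
the integrand is nondecreasing in $b$ at each $\lambda$. We may therefore take $b=\bar b(\nu)$.

*Case $\nu\le1/2$, $b=1$.* An exponential autocorrelation gives a spectral density of the form $P_u=(\cosh u-\sinh u\cos\lambda)^{-1}$, with $\langle P_u\rangle=1$. For $\nu<1/2$, $K(x)$ is proportional to $\int_1^\infty e^{-xs}(s^2-1)^{-\nu-1/2}ds$. Thus, for $\nu\le1/2$, $G$ is a mixture of the $P_u$. As a harmonic mean of positive affine functions, $1/G$ is concave in $\cos\lambda$.

Put $A=a(G)$ and $\tilde A=a(P_u)$, so that $F=\langle A\rangle-2\langle A^2\rangle$. Direct integration gives
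$$\langle\tilde A\rangle=(2+2\cosh u)^{-1/2}=2\langle\tilde A^2\rangle.$$
Since $\langle A\rangle<1/2$ by Jensen's inequality, we can choose $u>0$ with $\langle\tilde A\rangle=\langle A\rangle$. We also have
$$\langle(1-A)^{-1}\rangle=2=\langle(1-\tilde A)^{-1}\rangle.$$
It remains to prove that $\langle A^2\rangle\le\langle\tilde A^2\rangle$, and we may assume $A\not\equiv\tilde A$.

The function $1/G-1/P_u$ is concave in $\cos\lambda$ and takes both signs. So $A-\tilde A$ changes sign either once, or twice with the pattern $(+,-,+)$. Both $A$ and $\tilde A$ decrease in $\lambda$. On each interval delimited by the crossings, their values therefore lie in the same interval delimited by the crossing levels.

Suppose there is a single crossing, at level $A_1$. Take $\varphi(v)=(1-v)^{-1}-v(1-A_1)^{-2}$, whose derivative has the sign of $v-A_1$. Then $\varphi(A)-\varphi(\tilde A)$ has a constant sign and is not identically zero. Yet its mean is $0$, a contradiction.

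So there are two crossings, at levels $A_1>A_2$. Choose $\varphi(v)=d_1v+d_2(1-v)^{-1}-v^2$ with $\varphi'(A_1)=\varphi'(A_2)=0$. Then $d_2>0$, so $\varphi'$ is convex, negative between the two levels and positive outside. It follows that $\varphi(A)\ge\varphi(\tilde A)$ everywhere. Taking means gives $\langle A^2\rangle\le\langle\tilde A^2\rangle$.

*Case $\nu>1/2$, $b=\max(2,2\nu)$.* Put $z=bm$. Since $\langle b-bG\rangle=0$, for any constant $d$ we have
$$bF=\langle(b-bG)\{\omega(bG)-d\}\rangle.$$
If $z\ge1/b$, take $d=\omega(b)$. The integrand is then nonnegative by (A.4).

If $z<1/b$, take $d=\omega(z)$. With $\chi$ and $\gamma$ as in Lemma A.1,
$$bF=\langle\chi(bG)\rangle=\int_z^\infty\chi'(x)N(x)\,dx,\qquad N(x):=\langle\mathbf 1\{bG>x\}\rangle.$$
We have $b+1\ge2\nu+1$, and $|\lambda+2\pi k|\ge\lambda$ on $[0,\pi]$. Hence each term of the second sum in (2.1), multiplied by $\lambda^{b+1}$, increases on $[0,\pi]$. So $\lambda^{b+1}G(\lambda)$ increases, which means that $x^\gamma N(x)$ is nonincreasing for $x\ge z$. It vanishes for $x\ge bM$.

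We can thus write $x^\gamma N(x)=\mu((x,\infty))$ for a finite positive measure $\mu$ on $(z,bM]$. By Fubini's theorem and Lemma A.1,
$$bF=\int I(Z)\,\mu(dZ)>0.\qquad∎$$

**Proof of Theorem 4.1.** For fixed $n$, $R_\alpha\to\mathbf 1\mathbf 1^T$ as $\alpha\downarrow0$. So, when $\hat b>0$,
$$S_n(0+)=\omega(n\hat b)\,(\mathbf 1^T\mathbf y)^2/n-a(n\hat b).$$
The mean of $(\mathbf 1^T\mathbf y)^2/n$ is at most $1+bM_{\alpha_0}$. Hence $S_n(0+)\to-1$ in probability. Outside an event of vanishing probability, any $\alpha$ with $S_n(\alpha)>0$ is therefore preceded by a root.

2) By Lemma 2.2, $\Phi(\alpha,\alpha_0)>0$ for every small enough fixed $\alpha$. By (G1), $P(S_n(\alpha)>0)\to1$, and the claim follows.

1) The function $\kappa=1-K$ is increasing, and is regularly varying at $0$ with index $r=\min(2\nu,2)$ (Stein, 1999, Chapter 2). Define $x_n\to0$ by $\kappa(x_n)=1/n$, and put $\theta_n=x_n/(n\delta)$ and $R=R_{x_n/n}$.

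All entries of $R$ are at least $1-1/n$, so $\mathbf 1^TR\mathbf 1/n\ge n-1$. The matrix $R$ commutes with the reversal of coordinates. It thus has a symmetric eigenvector with eigenvalue at least $n-1$, and its other eigenvalues sum to at most $1$. Consequently
$$\operatorname{tr}a(\hat bR)\le1+\hat b.$$

Let $v_j=n^{-1/2}\operatorname{sgn}(j-\frac{n+1}2)$. The vector $v$ is antisymmetric, with $\|v\|\le1$ and $\sum v_j=0$. By regular variation and dominated convergence,
$$v^TRv=-\sum_{j,k}v_jv_k\,\kappa\Big(x_n\frac{|j-k|}n\Big)\longrightarrow-\iint_{[-\frac12,\frac12]^2}\operatorname{sgn}(st)\,|s-t|^r\,ds\,dt=\frac{2(1-2^{-r})}{(r+1)(r+2)}=:C>0.$$
For large $n$, $R$ therefore has a deterministic antisymmetric unit eigenvector $e$ with eigenvalue in $[C/2,1]$. Let $\eta>0$ be the minimum of $\omega$ on $[bC/4,2b]$. On the event $b/2\le\hat b\le2b$, whose probability tends to $1$,
$$S_n(\delta\theta_n)\ge\eta\,(e^T\mathbf y)^2-1-2b.$$
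The variable $e^T\mathbf y$ is centered normal with variance at least $1$. Hence $\liminf_nP(S_n(\delta\theta_n)>0)>0$. ∎

**Proof of Theorem 4.2.** We first examine large $\alpha$. Put $T=R_\alpha-I_n$, so that $\operatorname{tr}T=0$ and $\|T\|\le M_\alpha-1=O(K(\alpha))$. Expand $\omega(\hat bR_\alpha)$ and $a(\hat bR_\alpha)$ to first order in $T$.

The constant terms cancel exactly, since $\mathbf y^T\mathbf y=n(1+\hat b)$ and $(1+\hat b)\,\omega(\hat b)=a(\hat b)$. The lags $k\ge2$ contribute $o(K(\alpha))$ to $\|T\|$. With $\hat c_1=n^{-1}\sum_jy_jy_{j+1}$, we obtain
$$\frac{S_n(\alpha)}{nK(\alpha)}=2\hat b\,\omega'(\hat b)\,\hat c_1+o(1)\qquad\text{as }\alpha\to\infty. \tag{A.7}$$
The $o(1)$ is uniform in $n$ and $\mathbf y$ as long as $\hat b$ stays in a compact subset of $(0,\infty)$. Moreover, $\hat c_1\to bK(\alpha_0)>0$ in probability.

1) Here $\omega'(b)<0$. By (A.7), there is a constant $L>\alpha_0$ such that, with probability tending to $1$, $S_n<0$ on $[L,\infty)$. By Theorem 3.0 or Theorem 3.1, $\alpha_0$ is the only zero of $\Phi(\cdot,\alpha_0)$ on $[\delta\theta_1,L]$, and the derivative there is nonzero. By (G1), with probability tending to $1$, $S_n$ has exactly one root in this interval, and that root converges to $\alpha_0$ in probability.

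2) By Theorem 3.0 and (G1), $P(S_n(\alpha_1)<0)\to1$. On the event $\{0<\hat b<1,\ \hat c_1>0\}$, (A.7) gives $S_n(\alpha)>0$ for large $\alpha$. When both events occur, there is a root in $(\alpha_1,\infty)$. By (G1), the probability of the second event tends to $1$ if $b<1$, and to $1/2$ if $b=1$. ∎
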